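# Optimally-Robust Estimators for Approximately Generalized Pareto Tails

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study estimation of the shape $\xi$ of a tail which is generalized Pareto only up to a second order error of index $\rho$, when a fraction $\varepsilon\to0$ of the sample consists of arbitrary outliers. For Huber's confidence risk and every real $\xi\neq\rho$, we determine the asymptotic minimax risk among all estimators, including its constant. It has order $n^{-\rho/(2\rho+1)}+\varepsilon^{\rho/(1+\rho)}$ and is attained by a one-step estimator. The optimal influence function is a soft-thresholded and clipped score. For $\xi>0$ the same construction is minimax for high quantiles.

When outliers dominate the sampling error, not knowing the number of replaced observations costs exactly the factor $2^{1/(1+\rho)}$. When $\rho$ is unknown as well, the cost is a power of $n$. In that case we characterize the attainable risk profiles up to an iterated logarithm.

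*MSC 62G32, 62G35, 62C20*

## 1. Introduction

The subject of this article is robust inference on the tail of a distribution. By the Pickands–Balkema–de Haan theorem, excesses over a high threshold approximately follow a generalized Pareto distribution (GPD). In applications such as operational risk, a fitted GPD is extrapolated to a very high quantile, and two errors enter. First, the GPD is only a limit, which calls for a high threshold. Second, the data contain outliers, which weigh more heavily the fewer exceedances are left; this calls for a low threshold. Each error has an optimality theory that ignores the other. We give one that covers both.

**Literature:** Ruckdeschel and Horbenko (2013), building on Rieder (1994), derive optimally-robust estimators for the GPD. These are OMSE for a known contamination radius and RMXE for an unknown one; for the latter notion see Rieder, Kohl and Ruckdeschel (2008). They take the threshold as given and the ideal model as exactly GPD. Their optimality holds among asymptotically linear estimators.

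Without outliers, Hall and Welsh (1984) found the optimal rate $n^{-\rho/(2\rho+1)}$ for approximate Pareto tails, and Drees (1998) treated real shapes. Drees (2001) obtained minimax risk bounds and nearly shortest confidence intervals for $\xi>0$. Carpentier and Kim (2015) showed that an unknown $\rho$ replaces $n$ by $n/\log\log n$.

Bhattacharya, Kallitsis and Stoev (2019) proved that a trimmed Hill estimator keeps the Hall–Welsh rate when the top $o(n^{2\rho/(2\rho+1)})$ order statistics are discarded. This protects against errors that leave the other order statistics unchanged. For arbitrary outliers, the critical number turns out to be only $n^{\rho/(2\rho+1)}$.

For a different problem, pointwise density estimation under gross errors, Liu and Gao (2019) obtained a rate of the same form as ours. They also showed that joint adaptation to smoothness and radius is impossible there. Their results concern rates, not constants.

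**Contribution of this article:** Theorem 4.1 gives the exact asymptotic minimax risk among all estimators. It covers every number $o(n)$ of outliers and includes the non-regular shapes $\xi\le-1/2$. Proposition 3.1 identifies the optimal influence function, which settles threshold choice and outlier treatment together. Theorem 4.4 gives the exact cost of not knowing the radius. Theorem 4.5 shows that the phenomenon of Liu and Gao occurs for tails, and describes what can still be attained.

Several ideas are borrowed. The risk is due to Huber (1968). Matching a linear procedure with a hardest one-dimensional subfamily follows Donoho (1994). Soft-thresholded weights appear in Sacks and Ylvisaker (1978), and clipped scores are classical (Rieder 1994). The adaptive estimators intersect intervals in the manner of Lepski (1990), as do Jain, Orlitsky and Ravindrakumar (2022) for unknown contamination. Pairwise conditions for adaptation appear in Cai and Low (2005).

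**Structure of the paper:** Section 2 sets up the model. Section 3 introduces the risk and the optimal influence function. Section 4 contains the estimators and the main results, and Section 5 concludes. Appendix A states two lemmas. All proofs are in Appendix B.

## 2. Model Setting

### 2.1 Approximately Generalized Pareto Tails

For $\theta=(\xi,\beta,\mu)$ with $\beta>0$, let
$$W_\theta(x)=\Big(1+\xi\,\frac{x-\mu}{\beta}\Big)^{-1/\xi}$$
on the interval where the bracket is positive. Put $W_\theta=\infty$ to the left of this interval and $W_\theta=0$ to its right. Expressions at $\xi=0$ are read as limits. We call $W=W_\theta$ a *GP tail* of shape $\xi$. Positive multiples of $W$ are GP tails of the same shape. Let $\nu_W=-dW$ on the interval. Under $\nu_W$, the variable $W$ has Lebesgue measure on $(0,\infty)$.

Fix $L>0$ and $u_0\in(0,1/2]$. For $\rho>0$, the class $\mathcal D(\xi,\rho)$ consists of all distributions $F$ such that, for some GP tail $W$ of shape $\xi$,
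$$dF=\big(1+h(W)\big)\,d\nu_W\quad\text{on }\{W<u_0\},\qquad |h(u)|\le Lu^\rho. \tag{2.1}$$
Location, scale and the rest of $F$ are unrestricted. This is the Hall–Welsh type condition for real shapes. For example, all generalized extreme value distributions satisfy it with $\rho=L=1$. We write $\mathcal D(\xi,\infty)$ for the exact tails, where $h=0$, and $\bar F=1-F$.

### 2.2 Deviations from the Ideal Model

The ideal sample $X_1^\circ,\dots,X_n^\circ$ is i.i.d. from $F$. For a radius $\varepsilon\in[0,1/2]$, the observed sample $X_1,\dots,X_n$ arises in one of two ways.

- **(R) Replacement model.** At most $n\varepsilon$ observations are replaced. Positions and new values may depend on the whole sample.
- **(G) Gross error model.** Each observation is selected with probability $2\varepsilon$, independently of everything else. The selected observations may be changed arbitrarily.

The contamination may be randomized. Model (G) includes independent observations with laws $(1-2\varepsilon)F+2\varepsilon G_k$. The factor 2 makes the constants in the two models agree. Unless stated otherwise, results hold in both.

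## 3. Robust Statistics

### 3.1 Risk

Fix $\alpha\in(0,1/2)$ and let $z=\Phi^{-1}(1-\alpha)$. For an estimator $T$ and a set $\Xi$ of shapes, define
$$R_n(T;\Xi,\rho,\varepsilon)=\inf\{d\ge0:\ \sup P(T>\xi+d)\le\alpha,\ \ \sup P(T<\xi-d)\le\alpha\}.$$
The suprema run over $\xi\in\Xi$, $F\in\mathcal D(\xi,\rho)$ and all contaminations of radius $\varepsilon$.

Define the tail fraction $p=p_n(\varepsilon)$, the accuracy $\delta=\delta_n(\varepsilon)$ and the outlier weight $w=w_n(\varepsilon)\in[0,1)$ by
$$\delta=Lp^\rho=\frac1{\sqrt{np}}+\frac{\varepsilon}{p},\qquad w=\frac{\varepsilon}{p\delta}. \tag{3.1}$$
Then $(np)^{-1/2}=(1-w)\delta$, and $\delta$ has the order of
$$r_n(\rho,\varepsilon)=n^{-\rho/(2\rho+1)}+\varepsilon^{\rho/(1+\rho)}.$$
The weight $w$ tends to $0$ if $n\varepsilon/n^{\rho/(2\rho+1)}\to0$, and to $1$ if this ratio tends to infinity.

### 3.2 Optimally-Robust Influence Functions

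We write influence functions in the variable $t=W(x)/p$, so small $t$ corresponds to large observations. Integrals are over $(0,\infty)$. The GPD scores are linear combinations of $1$ and
$$\ell_1(t)=\frac{t^\xi-1}{\xi},\qquad \ell_2(t)=\frac{t^\xi-1-\xi\log t}{\xi^2}.$$

For $j\ge2$, let $\mathcal V_j$ be the space of functions that are constant on each $[i2^{-j},(i+1)2^{-j})$ and vanish outside $[2^{-j},2^j)$. Let $\mathcal V=\bigcup_j\mathcal V_j$ and
$$\Psi(\xi)=\Big\{\psi\in\mathcal V:\ \int\psi=\int\psi\ell_1=0,\ \int\psi\ell_2=1\Big\}.$$
With $\operatorname{osc}\psi=\sup\psi-\inf\psi$ and $w\in[0,1]$, put
$$B_w(\psi)=z(1-w)\|\psi\|_2+\int|\psi|\,t^\rho+w\operatorname{osc}\psi,\qquad K(\xi,w)=\inf_{\psi\in\Psi(\xi)}B_w(\psi). \tag{3.2}$$
The three terms measure sampling error, approximation error and outlier bias.

Call $s\in\operatorname{span}\{1,\ell_1,\ell_2\}$ *feasible* if
$$s=g+f+q,\qquad \|g\|_2\le z(1-w),\quad |f(t)|\le t^\rho,\quad \int q_+\le w,\quad\int q_-\le w. \tag{3.3}$$
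Let $a(s)$ be the coefficient of $\ell_2$ in $s$.

**Proposition 3.1.**

(a) *$K(\xi,w)$ is finite, positive and continuous in $w\in[0,1]$. It equals the maximum of $a(s)$ over feasible $s$.*

(b) *For $\xi\ne0$, write a feasible $s$ as $-(a/\xi)\log t+bt^\xi+c$, with $a=a(s)$. If $b\neq0$, then $-1<\xi\le\rho$. If in addition $w=0$, then $\xi>-1/2$.*

(c) *Let $w<1$ and let $s$ be a maximizer in (a). Every minimizing sequence in (3.2) converges in $L_2$ to*
$$\hat\psi=\lambda\max\{-c_-,\min\{c_+,Y\}\},\qquad Y=\operatorname{sign}(s)\,(|s|-t^\rho)_+, \tag{3.4}$$
*for one constant $\lambda>0$. If $w=0$, then $c_\pm=\infty$. Otherwise $c_\pm>0$ solve $\int(Y-c_+)_+=\int(Y+c_-)_-=w$.*

Clipping in (3.4) bounds the influence of outliers, as in OMSE. The subtraction of $t^\rho$ takes the place of a threshold: for $\xi\ne\rho$, the function $\hat\psi$ is continuous and vanishes for large $t$. For $\xi>\rho$ and for $\xi\le-1$, the score $s$ is logarithmic, as for Hill's estimator.

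## 4. Estimators

### 4.1 Starting Estimator

Let $S_n(x)=\#\{k:X_k>x\}/n$ and $y_i=\inf\{x:S_n(x)\le ip\}$ for $i=1,2,4$. If $y_1>y_2>y_4>-\infty$, exactly one GP tail $\hat W_p=W_{\hat\theta_p}$ satisfies $\hat W_p(y_i)=i$. Its shape is Pickands' estimator
$$\hat\xi_p=\log_2\frac{y_1-y_2}{y_2-y_4}.$$
Otherwise put $\hat\theta_p=(0,1,0)$.

### 4.2 Optimal Estimators

For $\psi\in\mathcal V$, the one-step estimator is
$$T_p(\psi)=\hat\xi_p+\frac1{np}\sum_{k=1}^n\psi\big(\hat W_p(X_k)\big). \tag{4.1}$$
Let $\psi_j(\xi,w)$ minimize $B_w(\psi)+\|\psi\|_2^2/j$ over $\mathcal V_j\cap\Psi(\xi)$, and let $K_j(\xi,w)$ be the minimum. This is a finite-dimensional, strictly convex program.

With $p,w$ from (3.1), let $T_n^{(j)}=T_p(\psi)$ for $\psi=\psi_j(\hat\xi_p,w)$. In model (G), subtract $(\varepsilon/p)(\sup\psi+\inf\psi)$ from this value.

**Theorem 4.1.** *Let $\rho\in(0,\infty)$ and $\varepsilon_n\to0$. There is a sequence $j_n\to\infty$, not depending on the shape, such that $T_n^*=T_n^{(j_n)}$ has the following property. Let $\xi\neq\rho$ be real, and let $\Xi_n=[\xi-\eta_n,\xi+\eta_n]$ with $\eta_n\to0$ and $\eta_n/\delta_n\to\infty$. Then*
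$$\inf_TR_n(T;\Xi_n,\rho,\varepsilon_n)\ \sim\ R_n(T_n^*;\Xi_n,\rho,\varepsilon_n)\ \sim\ K(\xi,w_n)\,\delta_n,$$
*where the infimum is over all estimators. For $\xi=\rho$, both risks have order $\delta_n$ and are at most $(1+o(1))K(\xi,w_n)\delta_n$.*

The next two corollaries use the setting of this theorem with $\xi\ne\rho$. The first shows that, for squared error, no estimator gains more than 20% over the analogue of OMSE.

**Corollary 4.2 (MSE).** *Let $w_n\to w$ and*
$$\operatorname{asMSE}=\inf_{\psi\in\Psi(\xi)}\Big\{(1-w)^2\|\psi\|_2^2+\Big(\int|\psi|t^\rho+w\operatorname{osc}\psi\Big)^2\Big\}.$$
*Let $\xi'\in\Xi_n$ denote the true shape. As $n\to\infty$ and then $C\to\infty$, the lower and upper limits of $\inf_T\sup\mathrm E\min\{C,(T-\xi')^2/\delta_n^2\}$ lie between $0.8\operatorname{asMSE}$ and $\operatorname{asMSE}$.*

For an estimate $Q$ of the $(1-\pi_n)$-quantile, we measure the error by $\log(\pi_n/\bar F(Q))$, which compares nominal and actual exceedance probability. The risk is defined as in Section 3.1, with this error in place of $T-\xi$.

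**Corollary 4.3 (High quantiles).** *Let $\xi>0$ and $\pi_n/p_n\to0$. The minimax risk is asymptotic to*
$$\xi^{-1}K(\xi,w_n)\,\delta_n\log(p_n/\pi_n).$$
*It is attained, as $n\to\infty$ and then $j\to\infty$, by $Q=\hat\mu_p+\hat\beta_p\{(p/\pi_n)^T-1\}/T$ with $T=T_n^{(j)}$.*

### 4.3 Unknown Radius

The optimal tail fraction changes by orders of magnitude with $\varepsilon$. The counterpart of RMXE constructed in Appendix B therefore combines the estimators (4.1) over all $p$.

Let $0\le\varepsilon_n^-\le\varepsilon_n^+\to0$. Take $\xi\ne\rho$, and $\Xi_n$ as in Theorem 4.1 for the radius $\varepsilon_n^+$. The cost of not knowing the radius is
$$\operatorname{cost}_n=\inf_T\ \sup_{\varepsilon_n^-\le\varepsilon\le\varepsilon_n^+}\ \frac{R_n(T;\Xi_n,\rho,\varepsilon)}{\inf_{T'}R_n(T';\Xi_n,\rho,\varepsilon)}.$$

**Theorem 4.4.** *In model (R), $\operatorname{cost}_n=O(1)$, even if $\varepsilon_n^-=0$. If $n\varepsilon_n^-/n^{\rho/(2\rho+1)}\to\infty$ and $\varepsilon_n^+/\varepsilon_n^-\to\infty$, then*
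$$\operatorname{cost}_n\to2^{1/(1+\rho)}.$$

The limit depends on none of $\xi$, $L$ and $\alpha$. On the squared scale, the maximin efficiency is $4^{-1/(1+\rho)}$, which is 50% for $\rho=1$.

### 4.4 Unknown Radius and Unknown Second Order Index

Fix a compact interval $\Xi$ with nonempty interior, which we omit from the notation, and fix $0<\rho_-<\rho_+<\infty$. Put $\tilde n=n/\log\log n$.

**Theorem 4.5.** *There are $c,C,n_0>0$, depending only on $\Xi,\rho_\pm,L,u_0,\alpha$, such that the following holds for $n\ge n_0$.*

(a) *For every estimator $T$ and all $(\rho,\varepsilon)\in[\rho_-,\rho_+]\times[0,1/2]$,*
$$R_n(T;\rho,0)+R_n(T;\infty,\varepsilon)\ge2c\,r_n(\rho,\varepsilon). \tag{4.2}$$
*Consequently, any two such pairs satisfy*
$$\max\{R_n(T;\rho,\varepsilon),R_n(T;\rho',\varepsilon')\}\ge c\,r_n(\rho\wedge\rho',\varepsilon\vee\varepsilon').$$

(b) *Conversely, let $d$ be a real function on a set $\mathcal S\subset[\rho_-,\rho_+]\times[0,1/2]$ such that*
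$$\max\{d(\rho,\varepsilon),d(\rho',\varepsilon')\}\ge r_{\tilde n}(\rho\wedge\rho',\varepsilon\vee\varepsilon') \tag{4.3}$$
*for any two points of $\mathcal S$, equal or not. Then a single estimator satisfies $R_n(T;\rho,\varepsilon)\le C\,d(\rho,\varepsilon)$ on all of $\mathcal S$.*

Inequality (4.2) links clean data with an approximate tail to contaminated data with an exact tail. In one of these two situations, every estimator pays as if both errors were present.

**Corollary 4.6.** *Let $m_n=n^{\rho_-/(2\rho_-+1)}$. One estimator has risk $O(\tilde n^{-\rho/(2\rho+1)})$ for all $\rho\in[\rho_-,\rho_+]$ and all $n\varepsilon\le m_n$. Any estimator with this rate at $(\rho_-,0)$ satisfies, for large $n$,*
$$R_n(T;\infty,\varepsilon)\ge c\,\varepsilon^{\rho_-/(1+\rho_-)}\qquad\text{whenever }n\varepsilon\ge m_n\log n.$$

For example, let $[\rho_-,\rho_+]=[1/2,2]$. With up to $n^{1/4}$ outliers, the adaptive estimator has risk $O(\tilde n^{-2/5})$ at $\rho=2$. With $n^{1/4}\log n$ outliers, its risk exceeds $n^{-1/4}$ even for exact GPD tails. An estimator tuned to $\rho=2$ keeps the rate $n^{-2/5}$ with up to $n^{2/5}$ outliers.

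### 4.5 Synopsis of the Theoretical Properties

| $\rho$ | $\varepsilon$ | Attainable risk |
|---|---|---|
| known | known | $K(\xi,w_n)\delta_n$, exact |
| known | unknown | same order; exact factor $2^{1/(1+\rho)}$ for large radii in (R) |
| unknown | known | $O(r_{\tilde n}(\rho,\varepsilon))$, by Theorem 4.5(b) with $\varepsilon$ fixed |
| unknown | unknown | governed by (4.3); a power of $n$ is lost somewhere |

## 5. Conclusion

Threshold choice and robustification form one optimization problem, solved by (3.4). The optimal rate survives when either the second order index or the radius is unknown, up to an iterated logarithm in the first case. It does not survive when both are unknown. A procedure that selects its threshold and its outliers automatically therefore has to favor some pairs $(\rho,\varepsilon)$ over others.

We have not determined the constant at $\xi=\rho$, the exact constant for squared error, or the exact cost in Theorem 4.4 for small radii or in model (G). The results are asymptotic, and the sequence $j_n$ comes from a diagonal argument.

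## Appendix A. Estimators and Least Favorable Distributions

Write $X_k^\circ=F^{-1}(1-U_k)$ with i.i.d. uniform $U_k$, and let $G_n(u)=\#\{k:U_k<u\}/n$. The empirical tail of the ideal sample is then $G_n\circ\bar F$. Write $\psi\in\mathcal V_j$ as $\sum_ic_i1_{[0,t_i)}$, where $t_i=i2^{-j}$ for $1\le i\le4^j$ and $\sum_ic_i=0$.

The first lemma is deterministic. It involves only values of $t$ bounded away from $0$, so it needs no finite Fisher information.

**Lemma A.1.** *Fix $j\ge2$, a compact set $\Xi$, and a compact range for $\rho$ in $(0,\infty)$. There are $c,C>0$ with the following property. Let $F$ satisfy (2.1) with $\xi\in\Xi$, let at most $m$ observations be changed, and let $p\le c$. Suppose*
$$\Delta:=Lp^\rho+\frac m{np}+\frac1p\sup_{u\le2^{j+2}p}|G_n(u)-u|\le c.$$
*In the affine coordinates in which $W/p=W_{(\xi,1,0)}$, we have $|\hat\theta_p-(\xi,1,0)|\le C\Delta$. Moreover, there are $u_i$ with $|u_i/p-t_i|\le C\Delta$ such that, for all $\tilde\xi\in\Xi$ and $\psi\in\mathcal V_j\cap\Psi(\tilde\xi)$,*
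$$\begin{aligned}T_p(\psi)-\xi={}&\int\psi(t)h(pt)\,dt+\frac1p\sum_ic_i\{G_n(u_i)-u_i\}\\&+\frac1{np}\sum_k\{\psi(\hat W_p(X_k))-\psi(\hat W_p(X_k^\circ))\}+\mathrm{rem},\end{aligned} \tag{A.1}$$
*where $|\mathrm{rem}|\le C\|\psi\|_\infty\Delta(\Delta+|\tilde\xi-\xi|)$.*

The second lemma turns a feasible score into distributions. The part $f$ is hidden in the approximation error and the part $q$ in the outliers, so only $g$ remains visible.

**Lemma A.2.** *Let $\varepsilon_n\to0$ and $w_n\to w\in[0,1]$. Let $s$ be feasible for $(\xi,w)$, with $a(s)>0$ and $s(t)=o(t^\rho)$ as $t\to\infty$. Let $0<\kappa<1$ and let $N\subset[-1,1]$ be finite.*

*For large $n$ there are $F_v\in\mathcal D(\xi+v\kappa a(s)\delta_n,\rho)$, $v\in N$, and contaminations of radius $\varepsilon_n$, such that the experiments formed by the observed samples converge to $(\mathcal N(v\tau,1))_{v\in N}$ for some $\tau\in[0,\kappa z]$. If $w=1$, all $F_v$ lie within total variation distance $(\kappa+o(1))\varepsilon_n$ of one distribution.*

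## Appendix B. Proofs

Constants $c,C$ may change from line to line. We use three standard facts.

**(F1)** Suppose two scenarios with shapes $\xi_1<\xi_2$ give laws of the observed sample at total variation distance less than $1-2\alpha$. Then the risks of any $T$, over two classes containing the respective scenarios, sum to at least $\xi_2-\xi_1$. Otherwise some test $\{T>y\}$ would have both error probabilities at most $\alpha$.

**(F2)** For $v\le1/2$ and $x>0$,
$$P\Big(\sup_{u\le v}|G_n(u)-u|>x\Big)\le\min\Big\{\frac{2v}{nx^2},\ 2\exp\Big(-\frac{cnx^2}{v+x}\Big)\Big\}.$$
This is Doob's inequality for the martingale $(G_n(u+)-u)/(1-u)$, combined with the binomial variance and Bernstein bounds.

**(F3)** If $p\to0$ and $np\to\infty$, then $Z_n(t)=\sqrt{n/p}\,\{G_n(pt)-pt\}$ converges weakly to Brownian motion, in the uniform topology on compact intervals (de Haan and Ferreira 2006, Sec. 5.1).

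### Proof of Proposition 3.1

(a) As a function of $y=\log t$, a nontrivial combination of $1,\ell_1,\ell_2$ is either a combination of $1,y,e^{\xi y}$ or a polynomial of degree at most two. It has at most two zeros, so it cannot integrate to zero over three disjoint intervals. Hence the map $\mathcal A\psi=(\int\psi,\int\psi\ell_1,\int\psi\ell_2)$ sends each $\mathcal V_j$ onto $\mathbb R^3$, and $K<\infty$.

Put $s_0=-\xi^{-1}\log t$ if $\xi\neq0$, and $s_0=\ell_2$ if $\xi=0$. Splitting the integral at $t=1$ gives, for $\psi\in\Psi(\xi)$,
$$1=\int\psi s_0\le C\min\{\|\psi\|_2,\operatorname{osc}\psi\}+C\int|\psi|t^\rho.$$
So $K>0$. As an infimum of affine functions, $K(\xi,\cdot)$ is concave and upper semicontinuous on $[0,1]$, hence continuous.

For feasible $s$ and $\psi\in\Psi(\xi)$, (3.3) gives $a(s)=\int\psi s\le B_w(\psi)$.

Conversely, $y\mapsto\inf\{B_w(\psi):\mathcal A\psi=y\}$ is a seminorm on $\mathbb R^3$ with value $K$ at $(0,0,1)$. A supporting linear form at that point yields $s$ with $a(s)=K$ and $\int\psi s\le B_w(\psi)$ on $\mathcal V$. Apply the Hahn–Banach theorem to the diagonal of $\mathcal V^3$. It splits $\psi\mapsto\int\psi s$ into three linear forms, each dominated by one term of $B_w$.

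By $L_2$ and $L_1$ duality, the first two forms are represented by $g$ and $f$ as in (3.3). The third is then represented by the locally integrable function $q=s-g-f$, and $|\int\psi q|\le w\operatorname{osc}\psi$ on $\mathcal V$. Approximating compact subsets of $\{q>0\}$ and $\{q<0\}$ by finite unions of dyadic intervals gives $\int q_\pm\le w$.

(b) By (3.3), $s\in L_1(0,1)$, and $s\in L_2(0,1)$ if $w=0$. Also $(|s|-t^\rho)_+\le|g|+|q|$, so the left side cannot tend to infinity as $t\to\infty$. These facts give the stated restrictions.

(c) Put $\sigma=z(1-w)>0$. For $\psi\in\Psi(\xi)$,
$$B_w(\psi)-K=\Big[\sigma\|\psi\|_2-\int g\psi\Big]+\Big[\int(|\psi|t^\rho-f\psi)\Big]+\Big[w\operatorname{osc}\psi-\int q\psi\Big].$$
Each bracket is nonnegative, so each tends to zero along a minimizing sequence $\psi_k$.

Take a subsequence with $\|\psi_k\|_2\to\lambda\sigma$. The first bracket gives $\|\psi_k-\lambda g\|_2^2\to\lambda^2(\|g\|_2^2-\sigma^2)\le0$, so $\psi_k\to\lambda g$. The functions $1$ and $s_0$ are square integrable near zero and $o(t^\rho)$ at infinity, and $\int|\psi_k|t^\rho$ is bounded. Hence $\int\lambda g=0$ and $\int\lambda gs_0=1$. This determines $\lambda>0$, so the whole sequence converges. It also shows that $g$ takes both signs.

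Pass to an almost everywhere convergent subsequence. By Fatou's lemma, the second bracket gives $f=t^\rho\operatorname{sign}g$ on $\{g\ne0\}$. If $w=0$, then $q=0$ and therefore $g=Y$.

If $w>0$, we may assume $\sup\psi_k\to\lambda c_+$ and $\inf\psi_k\to-\lambda c_-$. Then $-c_-\le g\le c_+$ and $0<c_\pm<\infty$. The third bracket equals
$$\Big(w-\int q_+\Big)\sup\psi+\Big(w-\int q_-\Big)|\inf\psi|+\int q_+(\sup\psi-\psi)+\int q_-(\psi-\inf\psi).$$
Therefore $\int q_\pm=w$, with $g=c_+$ on $\{q>0\}$ and $g=-c_-$ on $\{q<0\}$. Thus $Y=g+q$, and $g$ is $Y$ clipped at $-c_-$ and $c_+$. ∎

### Proof of Lemma A.1

The estimators are invariant under increasing affine maps, so let $W/p=W_\theta$ with $\theta=(\xi,1,0)$. For small $c$, on $\{W\le2^{j+1}p\}$ we have
$$\bar F-W=\int_0^Wh(u)\,du,\qquad \bar F\le2^{j+2}p,\qquad |S_n-W|\le Cp\Delta.$$
By monotonicity, $|W(y_i)/p-i|\le C\Delta$ for $i=1,2,4$. Since $\hat\theta_p$ is a smooth function of $(y_1,y_2,y_4)$, it follows that $|\hat\theta_p-\theta|\le C\Delta$.

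At the point where $W_\theta=t$, the gradient of $W_\theta$ in $\theta$ is $\Gamma(t)=(t\ell_2,\,-t\ell_1,\,t^{1+\xi})$. Its derivative is
$$\Gamma'=\big(\ell_2+\ell_1,\ -1-(1+\xi)\ell_1,\ (1+\xi)(1+\xi\ell_1)\big).$$
For $\psi\in\mathcal V_j\cap\Psi(\tilde\xi)$ we therefore have
$$\sum_ic_it_i=\int\psi=0,\qquad\sum_ic_i\Gamma(t_i)=\int\psi\Gamma'=(1,0,0)+O(\|\psi\|_\infty|\tilde\xi-\xi|).$$

Put $x_i=\hat W_p^{-1}(t_i)$ and $u_i=\bar F(x_i)$. Taylor's formula gives
$$W(x_i)/p=t_i-(\hat\theta_p-\theta)\cdot\Gamma(t_i)+O(\Delta^2).$$
In particular $|u_i/p-t_i|\le C\Delta$. Since $T_p(\psi)=\hat\xi_p+\sum_ic_iS_n(x_i)/p$, we obtain
$$T_p(\psi)-\xi=\frac1p\sum_ic_i(S_n-W)(x_i)$$
up to a remainder of the stated size.

Finally, split $S_n-W$ into $\bar F-W$, $G_n\circ\bar F-\bar F$ and $S_n-G_n\circ\bar F$. The last two give the two sums in (A.1) exactly. The first gives the integral, up to $O(\|\psi\|_\infty Lp^\rho\Delta)$. ∎

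### Proof of Lemma A.2

*Step 1: Preparation.* Multiply $s,g,f,q$ by $\kappa$, keep the notation, and let $a=a(s)$. We may assume $|g|,|f|,|q|\le|s|$: at each $t$, discard the summands whose sign differs from that of $s$, and scale the others down.

Let $b,c$ be as in Proposition 3.1(b), with $b=0$ if $\xi=0$. Put
$$\bar s(t)=1+\log^2t+|b|t^\xi.$$
Then $|s|\le C\bar s$, and $\bar s=o(t^\rho)$ at infinity. Moreover $\bar s\in L_1(0,1)$, and $\bar s\in L_2(0,1)$ if $w=0$.

Choose $A>1$, with $A>2$ if $w=0$, such that $1+A\xi>0$ in case $b\ne0$. Proposition 3.1(b) makes this possible. Since $\delta=Lp^\rho$, and $\xi<\rho$ if $b\neq0$,
$$\delta\bar s\to0\quad\text{uniformly on }[\delta^A,1/p]. \tag{B.1}$$

*Step 2: A path of GP tails.* Fix a GP tail $W$ of shape $\xi$, and use $t=W(x)/p$ as coordinate. For $\xi\ne0$, put
$$H_u(t)=e^{uc_1}(t^{-\xi}+ub_1)^{-1/(\xi+au)},\qquad c_1=c+\frac a\xi,\quad b_1=-\frac{b\xi}{1+\xi},$$
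with $b_1=0$ if $b=0$. With $\gamma=\xi/(\xi+au)$, its derivative in $t$ is
$$H_u'(t)=e^{uc_1}\gamma t^{\gamma-1}(1+ub_1t^\xi)^{-1-1/(\xi+au)}.$$
For $\xi=0$, write $s=ay^2/2+b'y+c$ with $y=-\log t$, and put
$$H_u(t)=e^{uc_1}\{1+au(1+ub_1)y\}^{-1/(au)},\qquad b_1=-a-b',\quad c_1=c-b_1.$$

The quantities $t^{-\xi}$ and $y$, respectively, are affine in $x$. So for small $u$, the function $pH_u$ defines a GP tail $W^u$ of shape $\xi+au$. Expanding logarithms gives $\log H_u'=us+O(u^2\bar s^2)$ and $\log(H_u/t)=O(|u|\bar s)$. By (B.1), uniformly in $|u|\le\delta$ and $t\in[\delta^A,1/p]$,
$$H_u'=1+us+o(\delta)\bar s,\qquad H_u(t)/t\to1. \tag{B.2}$$

Hence we can fix $M$ such that, for large $n$, $|1/H_u'-1|\le\delta t^\rho/2$ on $[M,1/p]$. Put $I=[\delta^A,M]$.

*Step 3: The ideal distributions.* For $u=v\delta$, define $F_v$ as

- $\nu_{W^u}$ on $\{t<\delta^A\}$, which has mass $O(p\delta^A)$;
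- $pH_u'(t)(1-uf(t))\,dt$ on $I$;
- $p\,dt$ on $M<t<3/(4p)$;
- an atom at $t=3/(4p)$ carrying the remaining mass, which tends to $1/4$.

By (B.2), $\{W^u<u_0\}\subset\{t<3/(4p)\}$. On the first three regions, the relative deviation of $F_v$ from $\nu_{W^u}$ is at most $0$, $\kappa\delta t^\rho$ and $\delta t^\rho/2$, respectively. On the second and third, $L(W^u)^\rho=(1+o(1))\delta t^\rho$. Thus $F_v\in\mathcal D(\xi+au,\rho)$.

Define $P_v$ to have density $p(1+ug)$ on $I$, density $p$ on $(M,3/(4p))$, and the remaining mass at the atom. The density is positive by (B.1). Off the atom, (B.2) gives
$$F_v-P_v=up\,q1_I\,dt+\omega_v. \tag{B.3}$$
Here $\omega_v$ has density $o(p\delta)\bar s$ on $I$ and mass $O(p\delta^A)$ on $\{t<\delta^A\}$, and it vanishes elsewhere. Its total variation is $o(p\delta)$.

*Step 4: The contaminations.* If $w=0$, leave the data unchanged. Then $q=0$ and $np\delta^2\to1$. The squared Hellinger distance between $F_v$ and $P_v$ is $o(p\delta^2)+O(p\delta^A)+O(p^2\delta^2)=o(1/n)$, the last term coming from the atom. So $F_v^n-P_v^n\to0$ in total variation.

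Let $w>0$ in model (R). By (B.3), the total variation distance between $F_v$ and $P_v$ is at most $(\kappa w+o(1))p\delta=(\kappa+o(1))\varepsilon_n$. Couple the observations optimally, one at a time. Carry out the resulting replacements if there are at most $n\varepsilon_n$ of them. Since $n\varepsilon_n\ge w_n/\delta\to\infty$, this happens with probability tending to one. The observed law is thus within $o(1)$ of $P_v^n$.

Let $w>0$ in model (G). Put $\omega=p\delta|q|1_I\,dt+\sum_{v\in N}|\omega_v|$. Off the atom, $P_v+\omega-F_v$ is nonnegative, and its mass is at most
$$p\delta\int(|q|-vq)+o(p\delta)\le(2\kappa w+o(1))p\delta\le2\varepsilon_n.$$
Redefine $P_v$ as $(1-2\varepsilon_n)(P_v+\omega)$ off the atom, with the remaining mass at the atom. Then $P_v\ge(1-2\varepsilon_n)F_v$, so $P_v^n$ is an admissible observed law.

*Step 5: The limit.* If $w=1$, then $g=0$ and $P_v$ does not depend on $v$. This gives $\tau=0$, and the bound in Step 4 for model (R) gives the last assertion of the lemma.

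If $w<1$, then in all cases $dP_v/dP_0=1+v\phi_n$. Here $\phi_n=(1+o(1))\delta g$ uniformly on $I$, $\phi_n=O(p\delta)$ at the atom, and $\phi_n=0$ elsewhere. Hence $\sup|\phi_n|\to0$ and
$$n\int\phi_n^2\,dP_0\to\tau^2:=(1-w)^{-2}\int_0^Mg^2\le\kappa^2z^2.$$
Under $P_0^n$, the log-likelihood ratios equal $v\sum_k\phi_n(X_k)-v^2\tau^2/2+o_P(1)$, and the sum is asymptotically $\mathcal N(0,\tau^2)$. This is the claimed convergence. ∎

### Proof of Theorem 4.1

*Upper bound.* The constraint map on $\mathcal V_j$ is onto and depends continuously on $\xi$. The objective is continuous, coercive and strictly convex. Hence $\psi_j$ and $K_j$ are continuous in $(\xi,w)$. Also $K_j\downarrow K$ pointwise.

Fix $j$. Consider any sequence of scenarios with true shapes $\xi_n\to\xi$ and $w_n\to w$. By (3.1) and (F3), $\Delta=O_P(\delta)$. By Lemma A.1, $\hat\xi_p-\xi_n=O_P(\delta)$, so the function used in $T_n^{(j)}$ converges in probability to $\psi=\psi_j(\xi,w)$. We treat the terms of (A.1) in turn.

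- The remainder is $o_P(\delta)$.
- The integral is at most $\delta\int|\psi|t^\rho+o_P(\delta)$ in absolute value.
- By (F3), the first sum is $(1-w)\delta\sum_ic_iZ_n(t_i)+o_P(\delta)$, and $\sum_ic_iZ_n(t_i)$ is asymptotically $\mathcal N(0,\|\psi\|_2^2)$.
- In model (R), the second sum is at most $w\delta\operatorname{osc}\psi+o_P(\delta)$ in absolute value.

In model (G), the number $m$ of selected observations is $2n\varepsilon+O_P(\sqrt{n\varepsilon})$, so $m/(np)=2w\delta+o_P(\delta)$. Only $O_P(n\varepsilon p)$ of them have $U_k\le2^{j+1}p$. Their old values therefore contribute $O_P(\varepsilon)=o_P(\delta)$. Their new values contribute between $m\inf\psi/(np)$ and $m\sup\psi/(np)$, up to $o_P(\delta)$. After the recentering, the bound is again $w\delta\operatorname{osc}\psi+o_P(\delta)$.

Since $B_w(\psi)\le K_j(\xi,w)$, it follows that
$$\limsup_nP\big(\pm(T_n^{(j)}-\xi_n)>\{K_j(\xi_n,w_n)+1/j\}\delta_n\big)<\alpha. \tag{B.4}$$
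By a subsequence argument, there are $n_j\uparrow\infty$ such that these probabilities are at most $\alpha$ for all $n\ge n_j$ and all scenarios with shape in $[-j,j]$. Put $j_n=\max\{j:n_j\le n\}$. For each fixed $j$ and large $n$,
$$R_n(T_n^*;\Xi_n,\rho,\varepsilon_n)/\delta_n\le\sup_{\Xi_n}K_{j_n}(\cdot,w_n)+1/j_n\le\sup_{\Xi_n}K_j(\cdot,w_n)+1/j_n.$$
Along any subsequence with $w_n\to w$, the right side tends to $K_j(\xi,w)$. Now let $j\to\infty$ and use the continuity of $K(\xi,\cdot)$.

*Lower bound.* Again we may assume $w_n\to w$. For $\xi\ne\rho$, a maximizer $s$ in Proposition 3.1(a) is $o(t^\rho)$ by part (b). Apply Lemma A.2 with $N=\{-1,1\}$. The shapes $\xi\pm\kappa K(\xi,w)\delta_n$ lie in $\Xi_n$. The total variation distance of the observed laws tends to $2\Phi(\tau)-1<1-2\alpha$. By (F1), the minimax risk is eventually at least $\kappa K(\xi,w)\delta_n$. Let $\kappa\uparrow1$.

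For $\xi=\rho$, use instead a small positive multiple of $s_0$, which is feasible and $o(t^\rho)$. ∎

### Proof of Corollary 4.2

For the upper bound, apply the preceding expansion to a fixed, nearly minimizing $\psi\in\Psi(\xi)$.

For the lower bound, write $K^z$ for $K(\xi,w)$ as a function of $z>0$. The points of $\mathbb R^2$ that dominate $\big((1-w)\|\psi\|_2,\ \int|\psi|t^\rho+w\operatorname{osc}\psi\big)$ for some $\psi\in\Psi(\xi)$ form a convex set. Computing its distance from the origin by supporting lines gives
$$\operatorname{asMSE}=\sup_{z>0}\frac{(K^z)^2}{1+z^2}.$$

Donoho, Liu and MacGibbon (1990) show that the minimax squared error for a unit-variance normal mean in $[-z,z]$ is at least $0.8z^2/(1+z^2)$. So the minimax squared error for $v\in[-1,1]$ in $\mathcal N(v\tau,1)$, with $\tau\le z$, is at least $0.8/(1+z^2)$. Finite sets $N$ come arbitrarily close to this bound. Truncating the loss has no effect for large $C$, because the parameter is bounded.

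Lemma A.2 and the asymptotic minimax theorem for finite experiments now give the lower bound $0.8\kappa^2(K^z)^2/(1+z^2)$. Take the supremum over $\kappa$ and $z$. ∎

### Proof of Corollary 4.3

Let $\xi'$ be the true shape and $D_n=\log(p/\pi_n)\to\infty$. In the coordinates of Lemma A.1, $1+\xi'Q=(p/\pi_n)^T(1+O_P(\delta))$. Also $\bar F=W(1+O(\delta))$ on $\{W\le p\}$. Hence
$$\log(\pi_n/\bar F(Q))=(T-\xi')D_n/\xi'+O_P(\delta).$$
The upper bound follows as in (B.4).

For the lower bound, take $F_{\pm1}$ and $W$ from the proof of Lemma A.2, with $a=\kappa K(\xi,w)$. Let $W(x_n)=\pi_n$. Since $\xi>0$, the formula for $H_u$ holds for all $t\in(0,1]$. Together with (2.1) it gives
$$\log(\pi_n/\bar F_{\pm1}(x_n))=\mp(1+o(1))\,a\delta D_n/\xi.$$
Suppose the risk of an estimate $Q$ were smaller than both absolute values. Then the test $\{Q>x_n\}$ would have both error probabilities at most $\alpha$. For large $n$ this contradicts $\tau<z$. ∎

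### Proof of Theorem 4.4

Theorem 4.1 holds for every sequence of radii. So the denominator in $\operatorname{cost}_n$ is asymptotic to $K(\xi,w_n(\varepsilon))\delta_n(\varepsilon)$, uniformly in $\varepsilon\le\varepsilon_n^+$. Put $\varepsilon_n^0=n^{-(1+\rho)/(2\rho+1)}$. If $\varepsilon/\varepsilon_n^0\to\infty$, the denominator is asymptotic to
$$K(\xi,1)\,L^{1/(1+\rho)}\varepsilon^{\rho/(1+\rho)}. \tag{B.5}$$

*Construction.* Fix an integer $j>|\xi|+2$ and $\eta>0$. Let $\tilde\xi$ be Pickands' estimator at tail fraction $(\varepsilon_n^++1/n)^{1/2}$, projected onto $[-j,j]$. By Lemma A.1 it is uniformly consistent. Put
$$\psi=\psi_j(\tilde\xi,1),\qquad b_1=\int|\psi|t^\rho+\eta,\qquad b_2=\operatorname{osc}\psi+\eta.$$
Choose a small constant $c_0$, and then a small constant $e_0$, as specified below. For $0<e\le e_0$, define
$$J(e)=\big\{y:\ |T_p(\psi)-y|\le b_1Lp^\rho+b_2e/p\ \text{ for all rational }p\in[e/c_0,c_0]\big\}.$$
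For $e\ge0$, put
$$D(e)=(b_1+b_2)(2L)^{1/(1+\rho)}e^{\rho/(1+\rho)}.$$
The estimator is
$$T=\sup\{y-D(e):\ e\in(0,e_0]\cap\mathbb Q,\ y\in J(e)\},$$
with $T=0$ if this set is empty.

Let $y\in J(e)$ and $y'\in J(e')$. For small $e_0$, the value $p=\{(e+e')/(2L)\}^{1/(1+\rho)}$ is interior to both ranges of $p$. Approaching it through rationals gives
$$|y-y'|\le D(e+e')\le D(e)+D(e').$$
Consequently $|T-y|\le D(e)$ whenever $e$ is rational and $y\in J(e)$.

*Upper bound.* Let $\xi'$ be the true shape, and put
$$\zeta=\sup_{0\le u\le1/2}\{|G_n(u)-u|-c_0Lu^{1+\rho}\}.$$
Split the range of $u$ at the points $2^in^{-1/(2\rho+1)}$, $i\ge0$. The first bound in (F2) gives
$$P(\zeta>x\varepsilon_n^0)\le\frac2{x^2}+\sum_{i\ge0}\frac{2^{i+2}}{(x+c_0L2^{i(1+\rho)})^2}.$$
The right side tends to zero as $x\to\infty$, so $\zeta=O_P(\varepsilon_n^0)$.

Let $e\ge\varepsilon+\zeta/c_0$ and $p\in[e/c_0,c_0]$, and put $a_p=Lp^\rho+e/p\le Lc_0^\rho+c_0$. The empirical process terms in $\Delta$ and in (A.1) are at most $Cc_0a_p$, where $C$ does not depend on $c_0$. On the event $|\tilde\xi-\xi'|\le c_0$, Lemma A.1 therefore gives
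$$|T_p(\psi)-\xi'|\le Lp^\rho\int|\psi|t^\rho+\frac ep\operatorname{osc}\psi+C(c_0+c_0^\rho)a_p.$$
Take $c_0$ so small that the lemma applies and $C(c_0+c_0^\rho)\le\eta$. Then $\xi'\in J(e)$ for all such $e\le e_0$. Thus, with probability tending to one uniformly,
$$|T-\xi'|\le\{K_j(\tilde\xi,1)+2\eta\}(2L)^{1/(1+\rho)}(\varepsilon+\zeta/c_0)^{\rho/(1+\rho)}.$$
The right side is $O_P(\delta_n(\varepsilon))$, which proves $\operatorname{cost}_n=O(1)$. If $\varepsilon_n^-/\varepsilon_n^0\to\infty$, compare with (B.5) and let $j\to\infty$ and $\eta\to0$. This gives $\limsup\operatorname{cost}_n\le2^{1/(1+\rho)}$.

*Lower bound.* Apply Lemma A.2 with radius $\varepsilon_n^+/2$, for which $w=1$, and with a maximizing $s$. The distance between $F_1$ and $F_{-1}$ is at most $(\kappa+o(1))\varepsilon_n^+$. By coupling, with probability tending to one, $n\varepsilon_n^+$ replacements turn an $F_1$-sample into a clean $F_{-1}$-sample. By (F1), every $T$ satisfies
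$$R_n(T;\Xi_n,\rho,\varepsilon_n^+)+R_n(T;\Xi_n,\rho,\varepsilon_n^-)\ge2\kappa K(\xi,1)\,\delta_n(\varepsilon_n^+/2).$$
By (B.5), the right side is asymptotic to $\kappa2^{1/(1+\rho)}$ times the minimax risk at $\varepsilon_n^+$. The minimax risk at $\varepsilon_n^-$ is negligible in comparison. Hence $\liminf\operatorname{cost}_n\ge\kappa2^{1/(1+\rho)}$. Let $\kappa\uparrow1$. ∎

### Proof of Theorem 4.5

(a) Take $\xi\ne0$ in the interior of $\Xi$ and a GP tail $W$ of shape $\xi$. Let $F_0$ equal $\nu_W$ on $\{W<3/4\}$, with an atom of mass $1/4$ at $W=3/4$. Then $F_0\in\mathcal D(\xi,\infty)$. For a small constant $c_0$, put
$$p=\tfrac12\max\{n^{-1/(2\rho+1)},\varepsilon^{1/(1+\rho)}\},\qquad y=c_0p^\rho,\qquad t=W/p.$$
The function $W_1=pt^{1-y}/(1-y)$ is a GP tail of shape $\xi_1=\xi/(1-y)\in\Xi$, and $d\nu_{W_1}/d\nu_W=t^{-y}$.

Obtain $F_1$ from $F_0$ by using $\nu_{W_1}$ on $\{t\le1\}$. This raises the density there and adds mass $m_1=py/(1-y)\le2py$, which we remove from the atom.

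We check that $F_1\in\mathcal D(\xi_1,\rho)$. For small $c_0$ we have $p^y\ge2/3$, so $\{W_1<u_0\}\subset\{W<3/4\}$. On $t>1$, the relative deviation of $F_1$ from $\nu_{W_1}$ is
$$t^y-1\le yt^y\log t\le\frac{2y}{\rho_-}\,t^{y+\rho_-/2}\le Lp^\rho t^{(1-y)\rho}\le LW_1^\rho,$$
again for small $c_0$. On $t\le1$ it is zero.

If the maximum defining $p$ is attained by the second term, then $m_1\le c_0\varepsilon$. In model (G), $F_1\ge(1-4m_1)F_0\ge(1-2\varepsilon)F_0$, so $F_1$ is a contamination of $F_0$. In model (R), coupling and Markov's inequality show that $n\varepsilon$ replacements produce an $F_1$-sample from an $F_0$-sample, except with probability at most $c_0$.

Otherwise,
$$n\chi^2(F_1,F_0)=np\int_0^1(t^{-y}-1)^2\,dt+4nm_1^2\le Cnpy^2\le Cc_0^2.$$

In both cases (F1) applies for small $c_0$. Since $|\xi_1-\xi|\ge|\xi|c_0p^\rho$, this proves (4.2). The pairwise bound follows because $R_n(T;\rho,\varepsilon)$ dominates both $R_n(T;\rho,0)$ and $R_n(T;\infty,\varepsilon)$.

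(b) Let $\bar\xi_p$ be the projection of $\hat\xi_p$ onto $\Xi$. Use the second bound in (F2) with $v=16p$ and $x=C\sqrt{p/\tilde n}$. For large $C$, it is at most $2(\log n)^{-2}$ for each $p\in[1/\tilde n,1/32]$. A union bound covers all powers of two in this range. Also, with probability at least $1-\alpha/2$, at most $4n\varepsilon/\alpha$ observations are changed.

By Lemma A.1 with $j=2$, with probability at least $1-\alpha$,
$$|\bar\xi_p-\xi|\le C\{p^\rho+\varepsilon/p+(\tilde np)^{-1/2}\} \tag{B.6}$$
for all powers of two $p\in[1/\tilde n,1]$. Where the braces are not small enough for the lemma, (B.6) holds because $\Xi$ is bounded.

Let $D$ run over the powers of two for which $\mathcal S_D=\{d\le D\}$ is nonempty. Let $\rho_D$ be the infimum of $\rho$ and $\varepsilon_D$ the supremum of $\varepsilon$ over $\mathcal S_D$. By (4.3) and continuity, $r_{\tilde n}(\rho_D,\varepsilon_D)\le D$. In particular there is a smallest such $D$.

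Let $p_D$ be $\max\{\tilde n^{-1/(2\rho_D+1)},\varepsilon_D^{1/(1+\rho_D)}\}$, rounded up to a power of two. If the true pair lies in $\mathcal S_D$, then (B.6) gives $\xi\in J_D=[\bar\xi_{p_D}-CD,\ \bar\xi_{p_D}+CD]$.

Let $\hat D$ be the smallest $D$ for which $\bigcap_{D'\ge D}J_{D'}$ is nonempty, and let $T$ be the midpoint of that intersection. Let $D_0$ be the true value $d(\rho,\varepsilon)$, rounded up to a power of two. On the event (B.6), $\xi\in J_D$ for all $D\ge D_0$. Hence $\hat D\le D_0$ and $T\in J_{D_0}$. This gives $|T-\xi|\le4C\,d(\rho,\varepsilon)$. ∎

### Proof of Corollary 4.6

If $n\varepsilon\le m_n$ and $\rho\ge\rho_-$, then $\varepsilon^{\rho/(1+\rho)}\le n^{-\rho/(2\rho+1)}$. So $d(\rho,\varepsilon)=2\tilde n^{-\rho/(2\rho+1)}$ satisfies (4.3) on this set, and Theorem 4.5(b) applies.

If $n\varepsilon\ge m_n\log n$, then $\tilde n^{-\rho_-/(2\rho_-+1)}=o(\varepsilon^{\rho_-/(1+\rho_-)})$. The second assertion now follows from (4.2) at $\rho=\rho_-$. ∎

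## References

Bhattacharya, S., Kallitsis, M. and Stoev, S. (2019). Data-adaptive trimming of the Hill estimator and detection of outliers in the extremes of heavy-tailed data. *Electron. J. Stat.* 13. arXiv:1808.07704.

Cai, T.T. and Low, M.G. (2005). On adaptive estimation of linear functionals. *Ann. Statist.* 33, 2311–2343.

Carpentier, A. and Kim, A.K.H. (2015). Adaptive and minimax optimal estimation of the tail coefficient. *Statist. Sinica* 25. arXiv:1309.2585.

de Haan, L. and Ferreira, A. (2006). *Extreme Value Theory: An Introduction.* Springer.

Donoho, D.L. (1994). Statistical estimation and optimal recovery. *Ann. Statist.* 22, 238–270.

Donoho, D.L., Liu, R.C. and MacGibbon, B. (1990). Minimax risk over hyperrectangles, and implications. *Ann. Statist.* 18, 1416–1437.

Drees, H. (1998). Optimal rates of convergence for estimates of the extreme value index. *Ann. Statist.* 26, 434–448.

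Drees, H. (2001). Minimax risk bounds in extreme value theory. *Ann. Statist.* 29, 266–294.

Hall, P. and Welsh, A.H. (1984). Best attainable rates of convergence for estimates of parameters of regular variation. *Ann. Statist.* 12, 1079–1084.

Huber, P.J. (1968). Robust confidence limits. *Z. Wahrsch. Verw. Gebiete* 10, 269–278.

Jain, A., Orlitsky, A. and Ravindrakumar, V. (2022). Robust estimation algorithms don't need to know the corruption level. arXiv preprint.

Lepski, O.V. (1990). On a problem of adaptive estimation in Gaussian white noise. *Theory Probab. Appl.* 35, 454–466.

Liu, H. and Gao, C. (2019). Density estimation with contamination: minimax rates and theory of adaptation. *Electron. J. Stat.* 13. arXiv:1712.07801.

Rieder, H. (1994). *Robust Asymptotic Statistics.* Springer.

Rieder, H., Kohl, M. and Ruckdeschel, P. (2008). The cost of not knowing the radius. *Stat. Methods Appl.* 17, 13–40.

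Ruckdeschel, P. and Horbenko, N. (2013). Optimally robust estimators in generalized Pareto models. *Statistics* 47. arXiv:1005.1476.

Sacks, J. and Ylvisaker, D. (1978). Linear estimation for approximately linear models. *Ann. Statist.* 6, 1122–1137.
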